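# A Square-Root Threshold for On-Line Learning of Path Experts with the Edit-Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate must the best path expert be before an efficient algorithm can profit from it, when the loss is the edit-distance? We answer this question for sequences of length $\ell$ with $p$ choices per position. Suppose that the best path makes $\ell^{1-\gamma}$ errors per round, and let $\Lambda=(\log p)(\log\ell)^{\lceil1/\gamma\rceil-1}$. We give an algorithm that reaches any constant error rate in $O(\Lambda)$ rounds and time $2^{O(\Lambda)}$. For small constant error rates, we prove that every algorithm needs $\Omega(\Lambda)$ rounds. Under Gap-ETH, every algorithm that commits to a path before each round also needs time $2^{\Omega(\Lambda)}$. Thus, for a fixed number of predictors, polynomial time suffices when the best path makes $\sqrt\ell$ errors, and does not when it makes $\ell^{1/2+\epsilon}$.

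**Keywords:** on-line learning, path experts, edit-distance, tropical losses, lower bounds

## 1. Introduction

Several systems that transcribe the same utterance can be combined by choosing, at each position, which system to trust. The combinations are the paths of an automaton, and learning a good one is a problem of prediction with exponentially many experts (Cortes et al., 2014). Efficient algorithms are known when the loss is additive along the path (Takimoto and Warmuth, 2003; Kalai and Vempala, 2005; Koolen et al., 2010).

Transcriptions, however, are scored by the edit-distance. Cortes, Kuznetsov, Mohri, and Warmuth (2015) extended Randomized Weighted Majority (RWM) and Follow-the-Perturbed-Leader to *tropical losses*, which include the edit-distance, and left the running time of these extensions open. Cortes et al. (2019) gave efficient algorithms for count-based gains, a family that does not include it. Vanishing regret cannot be expected in polynomial time, since finding the best path contains the NP-hard median string problem (de la Higuera and Casacuberta, 2000).

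This leaves a more modest question. If some path is very accurate, can an efficient learner be at least fairly accurate? Running RWM on all paths achieves this in $O(\ell\log p)$ rounds, but in exponential time. Using the Hamming loss is fast, but two edits can already produce Hamming distance $\ell$.

We determine both the number of rounds and the time required. With two predictors and a best path that makes $\ell^a$ errors, the first cases are as follows.

| Exponent | Rounds | Time (lower bound under Gap-ETH) |
|---|---|---|
| $0<a\le 1/2$ | $\Theta(\log\ell)$ | polynomial |
| $1/2<a\le 2/3$ | $\Theta(\log^2\ell)$ | $\exp\Theta(\log^2\ell)$ |
| $2/3<a\le 3/4$ | $\Theta(\log^3\ell)$ | $\exp\Theta(\log^3\ell)$ |

The closest earlier result is due to Andoni, Krauthgamer, and Onak (2010). They found the same powers of $\log\ell$ in the number of symbols of one string that must be read to approximate its edit-distance to a known string. Our algorithm (Section 4) uses their tree distance and their sampling of children. We extract from the sample an explicit alignment whose cost is additive on one fixed automaton, the same in every round. Passing to a larger automaton to obtain additivity follows Cortes et al. (2019), and enumerating the choices on a random sample goes back to Arora et al. (1995).

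A query lower bound does not constrain a learner that sees all the labels, so our lower bounds (Section 5) need other constructions. We use shift-register sequences to make one path store $\Omega(\Lambda)$ bits, any one of which can be made to determine its whole prediction up to a few edits. We then show that a single shift can certify logarithmically many clauses of a formula. Recursion on shifted blocks is used by Andoni et al. (2010). Rows of tagged tracks with different periods, all advanced by one shift, appear in the $\ell_1$ distortion bound of OpenAI (2026). Our use of character sums follows Graham and Spencer (1971).

Section 2 states the main theorem, and Section 3 collects the facts about the edit-distance that we need.

## 2. Learning scenario

The expert automaton $\mathcal A$ has *length* $\ell$ and *width* $p\ge2$. Its transitions are divided into layers $E_1,\dots,E_\ell$ of size at most $p$. Every accepting path has $\ell$ transitions, the $i$th of which is in $E_i$, and every transition lies on an accepting path. The main example is the *chain* $\mathcal C_{\ell,p}$, which has $p$ parallel transitions between consecutive states and represents all combinations of $p$ predictors.

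Round $t$ consists of a labeling $h_t$, which assigns a symbol of an alphabet $\Sigma$ to each transition, and a target $y_t\in\Sigma^\ell$. The sequence of rounds is fixed in advance. A path $\xi$ predicts its label $h_t(\xi)$ and incurs the unit-cost edit-distance $\mathrm{ed}(h_t(\xi),y_t)$. We write $L^*$ for the cumulative loss of the best path.

A *path learner* draws a path $\xi_t$, then observes $(h_t,y_t)$ and incurs the loss of $\xi_t$. This is the protocol of Cortes et al. (2019), and the algorithms of Cortes et al. (2015) are of this kind. An *unrestricted learner* sees $h_t$ first and may predict any string. A learner $(\gamma,\delta)$-*succeeds with horizon* $T$ if its expected cumulative loss is at most $\delta\ell T$ on every sequence of $T$ rounds with $L^*\le\ell^{1-\gamma}T$.

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). The bound on occurrences below is obtained by the reduction of Papadimitriou and Yannakakis (1991).

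**Gap-ETH.** *There are constants $\alpha,\epsilon_0>0$ and $\Delta$ with the following property. Given a 3-CNF formula on $N$ variables, each occurring in at most $\Delta$ clauses, no bounded-error algorithm running in time $O(2^{\alpha N})$ can decide whether it is satisfiable or every assignment violates an $\epsilon_0$ fraction of its clauses.*

Throughout, $\log$ is in base two.

**Theorem 1** *Fix $\gamma\in(0,1)$. Let $d=\lceil1/\gamma\rceil-1$ and $\Lambda=(\log p)(\log\ell)^d$. There are $c,\delta_0>0$, depending only on $\gamma$, such that the following hold.*

*(a) For every fixed $\delta>0$ and all large $\ell$, a path learner $(\gamma,\delta)$-succeeds on every automaton of length $\ell$ and width $p$, with horizon $O(\Lambda)$ and total time $2^{O(\Lambda)}$.*

*(b) For all large $\ell$ and all $p$, no unrestricted learner $(\gamma,\delta_0)$-succeeds on $\mathcal C_{\ell,p}$ with horizon at most $c\Lambda$.*

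*(c) Assume Gap-ETH and fix any $p$. No path learner $(\gamma,\delta_0)$-succeeds on $\mathcal C_{\ell,p}$ for all large $\ell$ in total time $2^{c\Lambda}$, whatever horizon it chooses.*

*Both lower bounds hold for $\Sigma=\{0,1\}$.*

## 3. Properties of the edit-distance

Let $\mathrm{lcs}(x,y)$ be the length of a longest common subsequence. The following facts are standard.

- **(E1)** $\mathrm{ed}(x_1\cdots x_R,y)$ is the minimum of $\sum_i\mathrm{ed}(x_i,Z_i)$ over all factorizations $y=Z_1\cdots Z_R$.
- **(E2)** Adding a common prefix or suffix does not change the distance. Removing the last symbol of both strings does not increase it.
- **(E3)** Two factors of a string that have equal length and start $s$ positions apart are at distance at most $2s$.
- **(E4)** If $|x|=|y|=m$, then $\mathrm{ed}(x,y)/2\le m-\mathrm{lcs}(x,y)\le\mathrm{ed}(x,y)$.

By (E4), two independent uniform strings $X,X'\in\{0,1\}^{50k}$ satisfy

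$$\Pr[\mathrm{ed}(X,X')\le k]\le\binom{50k}{k}^2 2^{-49k}\le(50e)^{2k}2^{-49k}\le2^{-33k}.\tag{1}$$

For $X\in\{0,1\}^m$, define the *block* $\langle X\rangle=0^{2m}1^{2m}X$. The next lemma lets us decode blocks separately, even when their contents are arbitrary. Its proof is in Appendix B. Products of strings denote concatenation.

**Lemma 2** *Let $0<\kappa\le1$, and let $\Phi\colon\Gamma\to\{0,1\}^m$ be a code whose words are at pairwise distance at least $\kappa m$. Let $X_1,\dots,X_R\in\{0,1\}^m$ and $u,v\in\Gamma^R$, and suppose that $u_i=a$ whenever $\mathrm{ed}(X_i,\Phi(a))<\kappa m/2$. Then*

$$\mathrm{ed}\Big(\prod_{i}\langle X_i\rangle,\ \prod_{i}\langle\Phi(v_i)\rangle\Big)\ge\frac{\kappa m}{20}\big(R-\mathrm{lcs}(u,v)\big).$$

## 4. Sampled-Alignment Hedge (SAH) algorithm

### 4.1. Description

The parameters are integers $b,d,M\ge1$ and $B\ge2$. Assume for now that $\ell=bB^{d+1}$. Split the positions recursively into $B$ equal intervals, down to leaves of length $b$. This gives a tree of height $d+1$. We write $v^-$ for the parent of a node $v$.

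Fix $x,y\in\Sigma^\ell$, and extend $y$ by blanks on both sides. Let $x_v$ be the factor of $x$ on the interval $v$, and let $y_{v+s}$ be the factor of $y$ on that interval shifted by $s$. An *alignment* $\mathbf s$ gives each node a shift $s_v\in S=\{-\ell,\dots,\ell\}$, with $s_{\rm root}=0$. Its cost is

$$\mathrm{cost}(\mathbf s)=\sum_{v\text{ leaf}}\mathrm{ed}(x_v,y_{v+s_v})+2\sum_{v\ne{\rm root}}|s_v-s_{v^-}|.$$

Set $D_v(s)=\mathrm{ed}(x_v,y_{v+s})$ at the leaves, and define recursively

$$G_u(s)=\min_{s'\in S}\{D_u(s')+2|s-s'|\},\qquad D_v(s)=\sum_{u\colon u^-=v}G_u(s).\tag{2}$$

The least cost of an alignment is then $D_{\rm root}(0)$. This is a variant of the tree distance of Andoni et al. (2010), and the next proposition is essentially theirs. A proof is given in Appendix A.

**Proposition 3** $\ \mathrm{ed}(x,y)\le D_{\rm root}(0)\le\big(2+2(d+1)B\big)\,\mathrm{ed}(x,y)$.

Before the first round, each internal node $v$ other than the root draws $M$ of its children $u_1,\dots,u_M$, uniformly and independently. Define $\widehat D$ and $\widehat G$ like $D$ and $G$, except that $\widehat D_v(s)=\frac BM\sum_j\widehat G_{u_j}(s)$ at these nodes. All four functions at a node $v$ take values in $[0,|v|]$.

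We choose an alignment from the top down, with $\widehat s_{\rm root}=0$ and a fixed rule for ties:

$$\widehat s_v=\operatorname*{argmin}_{s\in S}\big\{\widehat D_v(s)+2|s-\widehat s_{v^-}|\big\}.$$

Our surrogate loss is $F(x,y)=\mathrm{cost}(\widehat{\mathbf s})$. It is the cost of an actual alignment, so $F(x,y)\ge\mathrm{ed}(x,y)$ for every sample. This matters because the learner's paths depend on the sample.

To make $F$ additive, let $P_v=v$ at a leaf and $P_v=\bigcup_jP_{u_j}$ at the other non-root nodes. For a leaf $w$, let $\overline P_w$ be the union of the sets $P_v$ over the non-root nodes $v\supseteq w$. Then

$$|\overline P_w|\le K:=b(1+M+\dots+M^d).$$

A *view* of $w$ chooses one transition of $E_i$ for each $i\in\overline P_w$, in such a way that the transitions chosen on $w$ form a path segment. Let $\mathcal B$ be the layered graph with one layer per leaf, whose vertices are the views. Views of consecutive leaves are joined when they agree on their common positions and the first segment ends where the second begins.

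**Proposition 4** *Taking views is a bijection from the accepting paths of $\mathcal A$ to the paths through all layers of $\mathcal B$. For every round $(h,y)$, the views can be given losses in $[0,(d+2)b]$ that sum to $F(h(\xi),y)$ along every path $\xi$.*

**Proof** Fix a position $i$. Since $P_v\subseteq v$, the nodes with $i\in P_v$ are nested. The leaves with $i\in\overline P_w$ are exactly those below the highest such node. They are therefore consecutive, and they include the leaf containing $i$. Along a path of $\mathcal B$, all views thus choose the same transition at $i$. This proves the first claim.

For $x=h(\xi)$, we have $F=\sum_wf_w$ over the leaves $w$, where

$$f_w=D_w(\widehat s_w)+\sum_{v\supseteq w,\ v\ne{\rm root}}\frac{2b}{|v|}\,|\widehat s_v-\widehat s_{v^-}|.$$

The function $\widehat D_v$ depends on $x$ only through the positions in $P_v$. Hence $f_w$ is determined by $(h,y)$ and the view of $w$. Finally, $2|\widehat s_v-\widehat s_{v^-}|\le\widehat G_v(\widehat s_{v^-})\le|v|$, so each of the $d+2$ terms of $f_w$ is at most $b$. ■

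Let $\mathcal K$ be the set of vectors $\mu$ that record how much of a unit flow through $\mathcal B$ passes through each view. SAH follows the entropy-regularized leader on $\mathcal K$, a variant of Component Hedge (Koolen et al., 2010). Figure 1 gives its pseudocode.

```
SAH(T, β)
1  draw the samples and build the graph B;  Z ← 0
2  for t ← 1 to T do
3      μ ← minimizer of  β⟨Z, μ⟩ + Σ_q μ(q) ln μ(q)  over unit flows
4      ξ_t ← path drawn by following the flow
5      receive h_t and y_t
6      for each view q do
7          Z(q) ← Z(q) + loss of q in round t
```

Figure 1: Pseudocode of SAH with learning rate $\beta$.

### 4.2. Regret guarantees

For a path fixed independently of the sample, the sampled alignment is nearly optimal. This leads to the following bound, proved in Appendix A.

**Theorem 5** *Let $\tau=\sqrt{\ln(4\ell+2)/(2M)}$. With a suitable $\beta$, on every sequence of $T$ rounds, SAH satisfies*

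$$\mathbb E\sum_{t=1}^T\mathrm{ed}(h_t(\xi_t),y_t)\le\big(2+2(d+1)B\big)L^*+d(d+1)\tau\ell T+3(d+2)\ell\sqrt{TK\ln p}.$$

### 4.3. Running-time complexity

The graph $\mathcal B$ has at most $\ell p^{2K}$ edges. The loss of a view is computed by dynamic programming, and line 3 is a convex program over flows. A round therefore takes time polynomial in $\ell$, $p^K$ and $\log T$.

**Proof of Theorem 1(a)** Let $b$ be a constant and $B=\lceil(\ell/b)^{1/(d+1)}\rceil$. Append common blanks to all paths and targets, up to the length $bB^{d+1}$, which is at most $2\ell$ for large $\ell$. By (E2), no loss changes.

Since $\gamma\ge1/(d+1)$, the first term in Theorem 5 is at most $4(d+2)b^{-1/(d+1)}\ell T$. This is at most $\delta\ell T/3$ for a large enough constant $b$. The second term is at most $\delta\ell T/3$ for some $M=O(\log\ell)$, which gives $K=O(\log^d\ell)$. The third is at most $\delta\ell T/3$ for some $T=O(K\log p)=O(\Lambda)$. As $d\ge1$, the total time is $2^{O(\Lambda)}$. ■

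## 5. Lower bounds

In this section all labels are binary. Fixed strings, such as the prefix of a block, are produced by giving the same label to all transitions of a layer.

### 5.1. Storing bits in a path

An $(m,n,\eta,\kappa)$-*memory* consists of two strings $Y_0,Y_1\in\{0,1\}^m$ with $\mathrm{ed}(Y_0,Y_1)\ge\kappa m$, and labelings $h_{j,a}$ of $\mathcal C_{m,p}$ for $j\in[n]$ and $a\in\{0,1\}$. We require that, for every $z\in\{0,1\}^n$, some path $\xi$ satisfies

$$\mathrm{ed}\big(h_{j,a}(\xi),Y_{z_j\oplus a}\big)\le\eta m\qquad\text{for all }j,a.$$

We say that $\xi$ *stores* $z$, and that $h_{j,0}$ *reads register* $j$.

For every $m$ there is a *basic* $(m,\lfloor\log p\rfloor,0,1)$-memory. Map the transitions of each layer onto $\{0,1\}^{\lfloor\log p\rfloor}$, let $h_{j,a}$ output the $j$th bit plus $a$ modulo two, and take $Y_a=a^m$.

To enlarge a memory we use the following lemma, proved in Appendix B.

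**Lemma 6** *Let $Q=2^{12k}$, let $\chi$ be a multiplicative character of order three of $\mathbb F_Q$, and let $e_1,\dots,e_{2k}\in\mathbb F_Q$ be distinct. For any cube roots of unity $\zeta_1,\dots,\zeta_{2k}$, some $\sigma\in\mathbb F_Q$ satisfies $\chi(\sigma+e_i)=\zeta_i$ for all $i$.*

The idea is to let the path spell a shift-register sequence with seed $\sigma$. The sequence is affine in its seed, so a labeling can add any $e_i$ to the seed without knowing it. Up to a short shift, the result depends only on $\chi(\sigma+e_i)$.

**Proposition 7** *For all integers $k,R\ge1$, an $(m,n,\eta,\kappa)$-memory yields a memory with parameters*

$$\big(1250kRm,\ \ kn,\ \ \eta+2^{12k+1}/R,\ \ 10^{-6}\kappa\big).$$

**Proof** Take $Q$ and $\chi$ as in Lemma 6. Let $g$ generate the kernel of $\chi$, and choose $\omega_0,\omega_1\ne0$ with $\chi(\omega_0)\ne\chi(\omega_1)$.

Let $\phi\colon\mathbb F_Q\to\{0,1\}^{50k}$ be a uniformly random $\mathbb F_2$-affine map (see Cheng et al. (2021) for affine codes against edits). Its values are uniform and pairwise independent. By (1), with probability at least $1-2^{-9k}$, they are at pairwise distance greater than $k$. Fix such a $\phi$, and set

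$$W(u)=\prod_{r=0}^{R-1}\langle\phi(g^ru)\rangle\in\{0,1\}^{250kR},\qquad \widetilde W(u)=\prod_{\pi=1}^{250kR}\big\langle Y_{W(u)_\pi}\big\rangle.$$

The new strings are $Y'_a=\widetilde W(\omega_a)$, of length $m'=1250kRm$.

*Separation.* The sequences $(g^r\omega_0)_r$ and $(g^r\omega_1)_r$ have no element in common. Lemma 2 with the code $\phi$ gives $\mathrm{ed}(W(\omega_0),W(\omega_1))\ge kR/20$. By (E4) and Lemma 2 with the code $a\mapsto Y_a$,

$$\mathrm{ed}(Y'_0,Y'_1)\ge\frac{\kappa m}{20}\cdot\frac{kR}{40}=10^{-6}\kappa m'.$$

*Labelings.* The new chain has $250kR$ blocks, each containing a copy of $\mathcal C_{m,p}$. Its registers are the pairs $(j,i)\in[n]\times[k]$. Fix $2k$ distinct elements $e_{i,a}\in\mathbb F_Q$. The labeling $h'_{(j,i),a}$ applies $h_{j,f_\pi}$ in block $\pi$, where $f=W(e_{i,a})\oplus W(0)$.

*Storage.* Given bits $z_{j,i}$, Lemma 6 provides $\sigma_1,\dots,\sigma_n$ such that

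$$\chi(\sigma_j+e_{i,a})=\chi(\omega_{z_{j,i}\oplus a})\qquad\text{for all }j,i,a.$$

Let $\xi$ store $(W(\sigma_j)_\pi)_{j\in[n]}$ in block $\pi$. Since $W$ is affine, $W(\sigma_j)\oplus f=W(u)$ for $u=\sigma_j+e_{i,a}$. By (E1), $h'_{(j,i),a}(\xi)$ is within $\eta m'$ of $\widetilde W(u)$.

Put $a'=z_{j,i}\oplus a$. Then $u=g^s\omega_{a'}$ for some $0\le s<Q$. Thus $\widetilde W(u)$ and $Y'_{a'}$ are factors of one string, starting $sm'/R$ positions apart. By (E3), their distance is at most $2Qm'/R$. ■

In what follows we use the parameters

$$\theta=\frac1d-\gamma>0,\qquad k=\Big\lfloor\frac{\theta\log\ell}{24}\Big\rfloor,\qquad\kappa=10^{-6d},$$

and we start from the basic memory of length $50k$. Both constructions below have length $C_dk^{d+1}R^d$ for a constant $C_d$. We take the largest $R$ for which this length is at most $\ell$, and pad with a common suffix. For large $\ell$, the length before padding is at least $\ell/2$, and $R\ge\ell^{1/d-o(1)}$. Hence

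$$d\,2^{12k+1}/R\le\ell^{\theta/2-1/d+o(1)}\le\ell^{-\gamma}.\tag{3}$$

### 5.2. Number of rounds

**Proof of Theorem 1(b)** Apply Proposition 7 $d$ times. The resulting memory has $n=\lfloor\log p\rfloor k^d=\Omega(\Lambda)$ registers. For $T\le n$, draw $z$ uniformly, and present the labeling $h_{t,0}$ and the target $Y_{z_t}$ in round $t$.

By (3), a path storing $z$ has loss at most $\ell^{1-\gamma}$ in every round. The learner's prediction in round $t$ is independent of $z_t$. By the triangle inequality, its expected loss is at least $\mathrm{ed}(Y_0,Y_1)/2\ge\kappa\ell/4$. So the learner fails for some $z$ whenever $\delta_0<\kappa/4$. ■

### 5.3. Running time

The memory of Section 5.2 uses all $d$ levels of shifts that the error budget allows. Checking clauses with one more level would lose the exact exponent. We therefore apply Proposition 7 only $d-1$ times, and design a last level that both gains a factor $k$ and checks the clauses.

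Let $m$ be the length of this memory. It has $n'=\lfloor\log p\rfloor k^{d-1}$ registers, error $\eta=(d-1)2^{12k+1}/R$, and separation at least $\kappa$. Set $n=\lfloor n'/(42\Delta+1)\rfloor$.

**Theorem 8** *Let $\ell$ be large and $n\ge1$. Consider a 3-CNF formula on $N\in[nk/4,nk/2]$ variables, each occurring in between $1$ and $\Delta$ clauses. In randomized time polynomial in $\ell$ and $p$, and with failure probability $o(1)$, one can construct a list of rounds on $\mathcal C_{\ell,p}$, called tests, with these properties.*

*(i) If the formula is satisfiable, some path has loss at most $\ell^{1-\gamma}$ on every test.*

*(ii) If every assignment violates an $\epsilon_0$ fraction of the clauses, every path has average loss at least $c_1\ell$ over the tests. Here $c_1>0$ depends only on $\gamma$, $\epsilon_0$ and $\Delta$.*

**Proof** We may assume that no clause is a tautology. List the satisfying assignments of each clause, with repetitions if needed, under the numbers $0,\dots,6$.

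*Tracks and batches.* Greedily color the variables with $2\Delta+1$ colors so that variables sharing a clause have different colors. Split the color classes into *tracks* of at most $n$ variables. This takes at most $N/n+2\Delta+1\le k$ tracks, and we add empty ones to have exactly $k$.

Each clause shares a track with fewer than $3\Delta n$ others. We can therefore divide the clauses into $3\Delta n$ *batches*, so that the clauses of a batch use disjoint tracks. A batch has at most $k$ clauses, which we number $q=0,1,\dots$. There will be one test for each batch and each *offset* $o\in\{0,\dots,13\}$, so $J=42\Delta n$ tests in all.

*The chain.* Draw random tags $U_1,\dots,U_k\in\{0,1\}^m$. Since $m$ is a multiple of $50k$, (1) shows that they are at pairwise distance greater than $m/50\ge\kappa m$ with probability $1-o(1)$.

The chain has $R$ rows, numbered from $0$, each with $k$ cells. Cell $(r,i)$ outputs a block $\langle U_iX\rangle$, where $X$ is the output of its own copy of the memory. The total length is $10mkR$. As $n+J\le n'$, cell $(r,i)$ can reserve one register for each variable of track $i$ and one *spare* register for each test.

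*The tests.* Fix a batch and an offset $o$. For an integer $r\ge0$, let $r^{(q)}$ be the coefficient of $14^q$ in its base-14 expansion. Define $w(r)\in\{0,1\}^k$ as follows. On the tracks of clause $q$, write the satisfying assignment number $\lfloor r^{(q)}/2\rfloor$ of that clause. On the other tracks, write $0$. Every $w(r)$ thus satisfies all clauses of the batch. The target is

$$y=\prod_{r=0}^{R-1}\prod_{i=1}^k\big\langle U_iY_{w(r)_i}\big\rangle.$$

Call clause $q$ *active* in row $r$ if $r^{(q)}=o$. If track $i$ contains a variable of a clause active in row $r$, the labeling reads the register of that variable in cell $(r,i)$. Otherwise it reads the spare register of the test.

*Proof of (i).* Fix a satisfying assignment and a test. Let $j_q$ be the number of the restriction of the assignment to clause $q$, and put

$$s=\sum_q\big((2j_q-o)\bmod14\big)\,14^q<14^k.$$

If $r^{(q)}=o$, then $(r+s)^{(q)}$ is $2j_q$ or $2j_q+1$, according to the carry. Hence $w(r+s)$ agrees with the assignment on every clause active in row $r$.

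Let cell $(r,i)$ store the true values of its variables. In the spare register of each test, let it store the bit $w(r+s)_i$ of that test. Under any test, cell $(r,i)$ then reads the bit $w(r+s)_i$. The prediction is therefore within $\eta\ell$ of the target advanced by $s$ rows. By (E3) and (3), its loss is at most $(\eta+2\cdot14^k/R)\ell\le\ell^{1-\gamma}$.

*Proof of (ii).* Fix any path. Decode a register of a cell as $1$ if reading it gives a string at distance less than $\kappa m/2$ from $Y_1$, and as $0$ otherwise. The variable registers of row $r$ then define an assignment, which does not depend on the test. It violates at least $\epsilon_0N/3$ clauses.

A test *exposes* a pair (row, violated clause) if the clause belongs to its batch and is active in that row. Each such pair is exposed by exactly one test. On average, a test therefore exposes at least $\epsilon_0NR/(3J)$ pairs.

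Fix a test that exposes $V$ pairs. Define two strings $u,v$ of length $kR$ over $[k]\times\{0,1\}$. At cell $(r,i)$, the string $v$ has the symbol $(i,w(r)_i)$, and $u$ has $i$ paired with the decoded value of the register that is read. We claim that

$$V\le2\big(kR-\mathrm{lcs}(u,v)\big).\tag{4}$$

The right side counts the symbols of $u$ and $v$ left unmatched by a longest common subsequence. Consider a row of $u$.

- Suppose that all its matched symbols have partners in one row of $v$. That row satisfies the batch, so every clause exposed in our row has an unmatched symbol on one of its tracks. Different clauses give different symbols.
- Otherwise, two successive matched symbols, on tracks $i<i'$, have partners in different rows of $v$. At least $k$ symbols of $v$ lie between these partners, and all are unmatched. The row has at most $k$ exposed clauses.

The symbols counted for different rows are distinct, which proves (4).

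Now apply Lemma 2 to the code $(i,a)\mapsto U_iY_a$. Its words have length $2m$ and, by (E2), pairwise distance at least $\kappa m$. If $\mathrm{ed}(U_iX,U_{i'}Y_a)<\kappa m/2$, then (E2) gives $i=i'$ and $\mathrm{ed}(X,Y_a)<\kappa m/2$, so $X$ is decoded as $a$. The hypothesis of the lemma thus holds, and by (4) the loss on the test is at least $\kappa mV/40$.

Averaging, and using $N\ge nk/4$ and $10mkR\ge\ell/2$, the average loss is at least

$$\frac{\kappa m}{40}\cdot\frac{\epsilon_0NR}{126\Delta n}\ge\frac{\kappa\epsilon_0}{403200\,\Delta}\,\ell.$$

The fields used have size at most $\ell$, and the only random choices are the maps $\phi$ and the tags. This gives the stated time and failure probability. ■

**Proof of Theorem 1(c)** Take $\delta_0<\min(c_1,\kappa)/4$, and suppose that a path learner succeeds in time $2^{c\Lambda}$. Assume first that $d\ge2$, or that $d=1$ and $p\ge p_0$ for a large constant $p_0$. In both cases $n\ge1$ for large $\ell$.

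Given a formula on $N$ variables, with $N$ large, take the least $\ell$ with $nk\ge2N$. Then $nk\le4N$ and $\Lambda\le C N$, where $C$ does not depend on $p$. Run the learner on independent uniform tests from Theorem 8. Accept if one of its paths has average loss at most $4\delta_0\ell$ over all the tests.

In case (ii), this never happens. In case (i), the learner's guarantee applies. Since $\xi_t$ is independent of the test of round $t$, its expected loss in that round equals its expected average loss over the tests. By Markov's inequality, we accept with probability at least $3/4$.

For large $\ell$, the procedure takes time at most $2^{c\Lambda}\ell^{C'}$, with $C'$ independent of $p$. Choose $c<\alpha/(2C)$, and then $p_0$ with $\log p_0\ge\max(C'/c,\,42\Delta+1)$. The time is at most $2^{2c\Lambda}\le2^{\alpha N}$, which contradicts Gap-ETH.

For $d=1$ and $p<p_0$, decrease $c$ below $1/\log p_0$. Then $2^{c\Lambda}<\ell$, which is too little time to write down a path. ■

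The threshold itself needs only the randomized Exponential Time Hypothesis. Sparsification (Impagliazzo et al., 2001) and the quasi-linear PCP of Dinur (2007) give the statement of Gap-ETH with time $2^{N/\mathrm{polylog}\,N}$. For $\gamma<1/2$, the same reduction then excludes time $2^{\Lambda/\mathrm{polylog}\,\Lambda}$, which is superpolynomial in $\ell$. RWM succeeds with horizon $O(\ell\log p)$, so under this hypothesis it has no polynomial-time implementation for the edit-distance, even on such nearly realizable sequences.

## 6. Conclusion

For the purpose of reaching a small constant error rate, the paths of a chain cost as many rounds and as much time as $2^{\Theta(\Lambda)}$ unstructured experts. The quantity $\Lambda$ gains a factor $\log\ell$ each time the error exponent of the best path passes one of $1/2,2/3,3/4,\dots$. The results also hold for any fixed positive edit costs, since these change all losses by at most a constant factor, which the proofs absorb.

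Two cases are not covered. Our algorithm does not handle empty labels on transitions. Our lower bound on time, unlike the one on rounds, does not apply to learners that see the labels before predicting.

## Appendix A. SAH proofs

**Proof of Proposition 3** Induction on the height, using (E1) and (E3), gives $\mathrm{ed}(x_v,y_{v+s})\le G_v(s)\le D_v(s)$. This proves the first inequality.

For the second, use (E1) to factor $y$ into pieces $Z_w$, one per leaf, with $\sum_w\mathrm{ed}(x_w,Z_w)=\mathrm{ed}(x,y)$. Let $e_v$ be the sum of these terms over the leaves below $v$. Let $s_v$ be the sum of $|Z_w|-b$ over the leaves preceding $v$.

Then $s_v\in S$, $s_{\rm root}=0$, and $|s_u-s_v|\le e_v$ for every child $u$ of $v$. At a leaf, $Z_w$ and $y_{w+s_w}$ start at the same position and differ in length by at most $e_w$. Hence $\mathrm{ed}(x_w,y_{w+s_w})\le2e_w$. The leaves thus contribute at most $2\,\mathrm{ed}(x,y)$ to the cost, and each of the $d+1$ levels of shifts contributes at most $2B\,\mathrm{ed}(x,y)$. ■

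**Lemma 9** *For fixed $x$ and $y$, $\ \mathbb E\,F(x,y)\le D_{\rm root}(0)+d(d+1)\tau\ell$.*

**Proof** Let $\varepsilon_v=\max_s|\widehat D_v(s)-D_v(s)|$. It vanishes at the leaves, and it also bounds $|\widehat G_v-G_v|$. At an internal non-root node,

$$\varepsilon_v\le\frac BM\sum_j\varepsilon_{u_j}+\max_{s\in S}\Big|\frac1M\sum_jB\,G_{u_j}(s)-D_v(s)\Big|.$$

The sample at $v$ is independent of the samples below it, so the first term has expectation $\sum_{u^-=v}\mathbb E\,\varepsilon_u$. The variables $B\,G_{u_j}(s)$ are independent, lie in $[0,|v|]$, and have mean $D_v(s)$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the second term has expectation at most $|v|\sqrt{\ln(2|S|)/(2M)}=\tau|v|$. It follows that $\mathbb E\,\varepsilon_v\le j\tau|v|$ for a node of height $j$.

For a child $u$ of $v$, the choice of $\widehat s_u$ gives

$$D_u(\widehat s_u)+2|\widehat s_u-\widehat s_v|\le\widehat G_u(\widehat s_v)+\varepsilon_u\le G_u(\widehat s_v)+2\varepsilon_u.$$

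Sum this over all non-root nodes $u$. By (2), the terms $D_v(\widehat s_v)$ of the internal non-root nodes cancel, leaving $F\le D_{\rm root}(0)+2\sum_u\varepsilon_u$. Finally, $2\sum_u\mathbb E\,\varepsilon_u\le2\tau\ell\sum_{j=0}^dj=d(d+1)\tau\ell$. ■

**Proof of Theorem 5** We use the standard bound for the regularized leader (Shalev-Shwartz, 2012, Theorem 2.11). If the regularizer is $\lambda$-strongly convex and has range $\Omega$, and the losses are convex and $H$-Lipschitz in the same norm, then the regret is at most $\Omega+TH^2/\lambda$.

Condition on the samples and put $n=\ell/b$. Each $\mu\in\mathcal K$ consists of $n$ distributions, each on at most $p^K$ views. The regularizer $\beta^{-1}\sum_q\mu(q)\ln\mu(q)$ therefore has range at most $nK\ln p/\beta$, and it is $1/(\beta n)$-strongly convex in the $\ell_1$ norm. By Proposition 4, the expected surrogate loss is linear in $\mu$, with $H=(d+2)b$.

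For $\beta=H^{-1}\sqrt{K\ln p/T}$, the regret is at most $2(d+2)\ell\sqrt{TK\ln p}$. Solving line 3 to within $1/(HT)$ in the $\ell_1$ norm adds at most $1$. For the best path $\xi^*$, we obtain

$$\mathbb E\sum_t\mathrm{ed}(h_t(\xi_t),y_t)\le\mathbb E\sum_tF(h_t(\xi_t),y_t)\le\mathbb E\sum_tF(h_t(\xi^*),y_t)+3(d+2)\ell\sqrt{TK\ln p}.$$

The rounds and $\xi^*$ do not depend on the samples, so Lemma 9 and Proposition 3 complete the proof. ■

## Appendix B. Lower bound lemmas

**Proof of Lemma 2** By (E1), factor the second string as $Z_1\cdots Z_R$ so that the distance equals $\sum_i\mathrm{ed}(\langle X_i\rangle,Z_i)$. Call $i$ *good* if its term $e$ is less than $\kappa m/20$. It suffices to show that at most $\mathrm{lcs}(u,v)$ indices are good.

Let $i$ be good, so that $\big||Z_i|-5m\big|\le e$. Let $Z$ be the factor of length $5m$ that starts where $Z_i$ does, extending the second string arbitrarily if needed. Then $\mathrm{ed}(\langle X_i\rangle,Z)\le2e$. By (E2), the first $2m$ symbols of $Z$ contain at most $2e$ ones, and the first $4m$ contain at least $2m-2e$ ones. The second group of $2m$ symbols thus contains at most $4e$ zeros.

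Write the start of $Z$ as the start of block $j$ plus $o$, with $-2m\le o<3m$. We have $j\le R$, since $|Z_i|\ge5m-e$.

- If $o\ge0$, the first group contains at least $\min(o,m)$ ones from the prefix of block $j$. Hence $o\le2e$.
- If $o<0$, the second group contains $|o|$ zeros from that prefix. Hence $|o|\le4e$.

By (E2) and (E3), $\mathrm{ed}(X_i,\Phi(v_j))\le2e+8e<\kappa m/2$, and so $u_i=v_j$.

The factors of different good indices start more than $4m$ apart, while $|o|<m/5$. The map $i\mapsto j$ is therefore strictly increasing on the good indices, and it defines a common subsequence of $u$ and $v$. ■

**Proof of Lemma 6** Set $\chi(0)=0$. Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.41) states that $|\sum_\sigma\chi(f(\sigma))|\le(j-1)\sqrt Q$ for every monic polynomial $f$ that has $j\ge1$ distinct roots and is not a cube.

Put $r=2k$, and consider

$$A=\sum_{\sigma\in\mathbb F_Q}\prod_{i=1}^r\Big(1+\bar\zeta_i\,\chi(\sigma+e_i)+\bar\zeta_i^{\,2}\,\chi(\sigma+e_i)^2\Big).$$

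The $i$th factor is $3$ if $\chi(\sigma+e_i)=\zeta_i$, is $1$ if $\sigma=e_i$, and is $0$ otherwise. If no $\sigma$ had the required property, we would have $A\le r3^{r-1}$.

On the other hand, expanding the product gives the term $Q$ and $3^r-1$ sums to which Weil's bound applies. Since $\sqrt Q=8^r\ge r3^r$,

$$A\ge Q-3^r(r-1)\sqrt Q\ge3^r\sqrt Q>r3^{r-1}.$$

The required $\sigma$ therefore exists. ■
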